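\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{R}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\dd}{\mathrm{d}}

\title{The Global Barrier of Accelerated Parallel Tempering\\ via Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Parallel Tempering (APT) samples from an unnormalised distribution by transporting states between neighbouring annealing distributions before exchanging them. Zhang et al.\ show that, as the number of chains grows, the sum of the rejection rates tends to a global barrier $\Lambda_K$ and the round trip rate tends to $(2+2\Lambda_K)^{-1}$. Their proof differentiates the path measures and expands the acceptance probability to second order in the annealing parameter. We give a short proof which does neither: the rescaled log-weights converge in distribution, and bounded convergence gives the result. The proof needs only continuity of the path measures and one derivative of the log-weight with a square-integrable envelope. We also give a short proof of their other theorem, on the invariance and ergodicity of APT, without assuming that the local moves are irreducible.
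\end{abstract}

\section{Introduction}

Local Markov chain Monte Carlo moves explore a multimodal distribution $\pi$ slowly. \emph{Parallel Tempering} (PT) \citep{geyer,hukushima} addresses this by running $N+1$ chains along a path from a tractable reference to $\pi$ and letting neighbours exchange states. \emph{Accelerated Parallel Tempering} (APT), formalised by \citet{zhang} from the non-equilibrium switches of \citet{ballard}, first carries each state towards its new distribution with $K$ transport steps.

The theory of APT in \citet{zhang} has two theorems. The first says that the sampler is valid and identifies its rejection rates. The second, which is our main subject, says that these rates sum to a \emph{global barrier} $\Lambda_K$ as $N\to\infty$. This limit determines how much can be gained by adding chains, and it underlies schedule tuning.

The expression for the barrier has its origin in the first-order analysis of PT acceptance rates by \citet{predescu}. For classical PT, \citet{syed22} prove the limit along the geometric path under a third-moment condition. \citet{syed21} treat general paths by approximating them with geometric segments, under an exponential moment condition on the second derivative of the log-density. For APT, \citet[Appendix B.4]{zhang} establish a product rule for measure-valued derivatives, expand the non-smooth acceptance probability to second order in the annealing parameter, and bound a Riemann sum through the derivative of its integrand. All these proofs estimate the error made on each interval of the schedule. Does the limit require such estimates?

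We show that it does not. A rejection rate depends only on the laws of two independent real random variables, the forward and backward log-weights. After division by the step size, both converge in distribution to the same limit. The sum of the rejection rates is then the integral of a bounded step function which converges pointwise. The whole argument is Appendix~\ref{app:barrier}. It uses no derivative of a measure, no second derivative of the weight, and no regularity of the limiting integrand, and its hypotheses are weaker than the original ones.

We prove the first theorem as well, so no result of \citet{zhang} is assumed. Invariance is the involution argument of \citet{tierney}, whose relevance they point out. For ergodicity, their proof takes every local kernel to be irreducible, and they remark without proof that a more involved argument would need this only at the reference. We need no condition on the other local kernels beyond invariance, because we compare APT with the chain that accepts every swap. That chain is the ``conveyor belt'' of \citet{syed22}, and \citet{surjanovic} already obtain ergodicity from visits to the reference, assuming efficient local exploration.

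The closest recent work is \citet{yu}, on a version of APT that stores trajectories. They prove uniform ergodicity when the weights are bounded above and below. They also obtain a barrier limit for guided Euler--Maruyama steps, by expanding the log-weight under bounded-derivative conditions. \citet{forre} treats the convergence of classical PT as an application of a general criterion for Markov chains.

\section{Parallel Tempering}

Let $\pi^0=\eta,\pi^1,\dots,\pi^N=\pi$ be distributions on $\mathcal X$ with normalising constants $Z_n$, and put $\bpi=\pi^0\otimes\cdots\otimes\pi^N$. The $\sigma$-algebra of $\mathcal X$ is countably generated, as the Markov chain convergence theorem invoked by \citet{zhang} requires. We write $\mu[f]=\int f\,\dd\mu$, $z_+=\max\{z,0\}$ and $\|\mu-\mu'\|_{\mathrm{TV}}=\sup_B|\mu(B)-\mu'(B)|$.

Non-reversible PT \citep{okabe,syed22} evolves $\bX_t=(X^0_t,\dots,X^N_t)$ in two stages per iteration. In the \emph{local exploration} stage, each component $n$ moves independently by a $\pi^n$-invariant kernel $K^n$, where $K^0(x,\cdot)=\eta$ draws afresh from the reference. In the \emph{communication} stage of iteration $t$, a swap of components $n-1$ and $n$ is attempted for each $1\le n\le N$ with $n\equiv t \pmod 2$.

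\section{Accelerated Parallel Tempering}

\subsection{Forward and Backward Paths}

Fix $K\ge0$, which we mostly omit from the notation. Given Markov kernels $P^{n-1}_k$ and $Q^n_{k-1}$, define two laws for a path $x=x_{0:K}\in\mathcal X^{K+1}$:
\[
\sP^{n-1}(\dd x)=\pi^{n-1}(\dd x_0)\prod_{k=1}^K P^{n-1}_k(x_{k-1},\dd x_k),\qquad
\sQ^{n}(\dd x)=\pi^{n}(\dd x_K)\prod_{k=1}^K Q^{n}_{k-1}(x_k,\dd x_{k-1}).
\]
They are assumed mutually absolutely continuous, and their \emph{weight} is
\[
w^n=\frac{Z_n}{Z_{n-1}}\frac{\dd\sQ^n}{\dd\sP^{n-1}}.
\]
We take $w^n$ positive and finite everywhere.\footnote{Any other version differs on a set that is null for both path laws. A stationary chain almost surely never proposes a path in this set, so both versions give the same chain from $\bpi$-almost every start.}

\subsection{Accelerated Swaps}

The $n$-th accelerated swap runs the forward kernels from component $n-1$ to obtain a path $x$. Independently, it runs the backward kernels from component $n$ to obtain a path $y$. The current pair $(x_0,y_K)$ is replaced by $(y_0,x_K)$ with probability\footnote{This is the rule in Algorithm 1 and in the proofs of \citet{zhang}. The display in their Section 3.2 has the ratio inverted.}
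\[
\alpha^n(x,y)=\min\{1,\,w^n(x)/w^n(y)\}.
\]
Classical PT is the case $K=0$. We call the chain \emph{ergodic} if, from $\bpi$-almost every start, the law of $\bX_t$ tends to $\bpi$ in total variation, and if, for each $\bpi$-integrable $f$, we have $T^{-1}\sum_{t=1}^T f(\bX_t)\to\bpi[f]$ almost surely from $\bpi$-almost every start. The following is Theorem 1 of \citet{zhang}; it is proved in Appendix~\ref{app:valid}.

\begin{theorem}\label{thm:valid}
APT leaves $\bpi$ invariant and is ergodic. At stationarity, the $n$-th swap is rejected with probability
\begin{equation}\label{eq:rn}
r_n:=\sP^{n-1}\otimes\sQ^n[1-\alpha^n]=\|\sP^{n-1}\otimes\sQ^n-\sQ^n\otimes\sP^{n-1}\|_{\mathrm{TV}}.
\end{equation}
\end{theorem}

\section{Analysis of Accelerated PT}

The barrier theorem concerns $\sum_n r_n$ and
\[
\tau_N:=\Big(2+2\sum_{n=1}^N\frac{r_n}{1-r_n}\Big)^{-1},
\]
which \citet{zhang} denote by $\tau(\sP_K^{0:N-1},\sQ_K^{1:N})$. Their Proposition 2 interprets this quantity as the round trip rate under efficient local exploration. The theorem does not depend on that interpretation.

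\paragraph{Scaling with the number of chains.}
Let $(\pi^\beta)_{\beta\in[0,1]}$ be an annealing path with normalising constants $Z_\beta$. For $\theta=(\beta,\beta')\in[0,1]^2$, let $\sP^\theta$ and $\sQ^\theta$ be mutually absolutely continuous forward and backward path laws between $\pi^\beta$ and $\pi^{\beta'}$, with log-weight
\[
W^\theta=\log\Big(\frac{Z_{\beta'}}{Z_\beta}\frac{\dd\sQ^\theta}{\dd\sP^\theta}\Big).
\]
A schedule $0=\beta_0<\dots<\beta_N=1$ uses $\theta=(\beta_{n-1},\beta_n)$ for its $n$-th swap. Its mesh is $\delta_N=\max_n(\beta_n-\beta_{n-1})$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] For every bounded measurable $f$, the maps $\theta\mapsto\sP^\theta[f]$ and $\theta\mapsto\sQ^\theta[f]$ are continuous.
\item[(b)] For every $x$, the derivative $\partial_{\beta'}W^\theta(x)$ exists and is continuous in $\theta$. There are a measurable function $G$ and a constant $C$ such that $|\partial_{\beta'}W^\theta|\le G$ and $\sP^\theta[G^2],\sQ^\theta[G^2]\le C^2$ for all $\theta$.
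\item[(c)] For every $\beta$, we have $\sP^{\beta,\beta}=\sQ^{\beta,\beta}$, with log-weight $W^{\beta,\beta}=0$.
\end{enumerate}
\end{assumption}

Write $\dot W^\beta=\partial_{\beta'}W^{\beta,\beta'}|_{\beta'=\beta}$, and define the local and global barriers by
\[
\lambda(\beta)=\tfrac12\E\big|\dot W^\beta(Y)-\dot W^\beta(X)\big|,\quad (X,Y)\sim\sP^{\beta,\beta}\otimes\sQ^{\beta,\beta},
\qquad \Lambda_K=\int_0^1\lambda(\beta)\,\dd\beta.
\]

\begin{theorem}\label{thm:barrier}
Suppose that Assumption~\ref{ass} holds. For any sequence of schedules with $\delta_N\to0$,
\[
\sum_{n=1}^N r_n\longrightarrow\Lambda_K<\infty
\qquad\text{and}\qquad
\tau_N\longrightarrow(2+2\Lambda_K)^{-1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:barrier}. Theorem 2 of \citet{zhang} draws the same conclusion from their Assumptions 2--4 and $\delta_N=O(N^{-1})$. Those assumptions directly imply Assumption~\ref{ass} (Appendix~\ref{app:reg}), so their theorem is a special case.

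\paragraph{Regularity of the local barrier.}
There is a reason to avoid derivatives of $\lambda$. Take $K=0$, $\mathcal X=\{0,1\}$ and $\pi^\beta(x)\propto e^{\beta(1-\beta)x}$. All the original assumptions hold, yet
\[
\lambda(\beta)=|1-2\beta|\,\pi^\beta(0)\,\pi^\beta(1)
\]
has a corner at $\beta=1/2$. So the differentiability of $\lambda$ asserted in Lemma 4 of \citet{zhang} can fail. The error bound in that lemma is not part of their theorem, but it remains true, and we recover it in Appendix~\ref{app:rate}.

\section{Conclusion}

The barrier limit for APT follows from convergence in distribution of the rescaled log-weights. Ergodicity follows because a long enough run of accepted swaps erases the initial state. Both arguments are qualitative. Our rate in $N$ uses the stronger original assumptions, and we give no bound on the mixing time.

\appendix

\section{Theoretical Analysis of Accelerated PT}

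\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

\subsubsection{Proof of Invariance and Rejection Rate}

\begin{proof}
Put $\mu=\sP^{n-1}\otimes\sQ^n$ and $\mu'=\sQ^n\otimes\sP^{n-1}$. Since $(\dd\mu'/\dd\mu)(x,y)=w^n(x)/w^n(y)$, the measure $\alpha^n\mu$ is the minimum $\mu\wedge\mu'$. The exchange $(x,y)\mapsto(y,x)$ interchanges $\mu$ and $\mu'$, so it preserves $\alpha^n\mu$.

At stationarity the two paths have law $\mu$. Exchange them if the swap is accepted, and leave them in place otherwise. The resulting pair has law $\alpha^n\mu+(1-\alpha^n)\mu=\mu$. The new states are read from this pair by $(x,y)\mapsto(x_0,y_K)$, so they have law $\pi^{n-1}\otimes\pi^n$. Thus each swap preserves $\bpi$, as does local exploration. The rejection probability is $1-(\mu\wedge\mu')[1]=\|\mu-\mu'\|_{\mathrm{TV}}$.
\end{proof}

\subsubsection{Proof of Ergodicity}

We use the same standard result as the original proof \citep[Theorem 4 and Fact 5]{rr}. On a countably generated space, a $\phi$-irreducible aperiodic Markov chain with an invariant probability measure converges to that measure in total variation from almost every start. For each integrable function, it also satisfies the strong law of large numbers from almost every start.

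\begin{proof}
Let $\bX^*_t$ be the chain in which every swap is accepted. View it as $N+1$ particles, each of which follows its own forward or backward path during a swap. Because the parity of the swaps alternates, the level of each particle runs deterministically round the cycle
\[
0,1,\dots,N-1,N,N,N-1,\dots,1,0
\]
of length $2N+2$. The particles therefore evolve independently. Within $2N+2$ iterations each of them is explored at level $0$, where its value is replaced by a fresh draw from $\eta$. Hence the law $\nu$ of $\bX^*_{2N+2}$ does not depend on the start. Conditioning on $\bX^*_{2k-2N-2}$ shows that $\bX^*_{2k}\sim\nu$ for every $k\ge N+1$.

Let $M$ be the kernel of the first two iterations of APT. Restricting to the event that all swaps are accepted gives
\[
M^k(\bx,B)\ge\E_{\bx}\big[A\,\mathbf 1_B(\bX^*_{2k})\big],
\]
where $A>0$ is the product of the finitely many acceptance probabilities along the run of $\bX^*$. So $\nu(B)>0$ implies $M^k(\bx,B)>0$ for all $\bx$ and all $k\ge N+1$. This makes $M$ $\nu$-irreducible. It also makes $M$ aperiodic, since $M^{N+1}(\bx,\cdot)$ and $M^{N+2}(\bx,\cdot)$ both dominate $\nu$ and so cannot be carried by disjoint sets.

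The quoted result now applies to $(\bX_{2k})$. With the parities exchanged it applies to $(\bX_{2k+1})$, and by invariance $\bX_1$ almost surely avoids the exceptional null set for $\bpi$-almost every $\bX_0$. Combining even and odd times proves ergodicity.
\end{proof}

\subsection{Scaling with Parallel Chains}

\subsubsection{Regularity Assumptions}\label{app:reg}

\citet{zhang} fix vector spaces $\mathcal F_i$ of measurable functions which contain the constants and are closed under domination. Each $\mathcal F_i$ therefore contains all bounded measurable functions. Their assumptions include the following.
\begin{itemize}
\item \emph{Assumption 2.} For $i\le2$ and $f\in\mathcal F_i$, the maps $\theta\mapsto\sP^\theta[f]$ and $\theta\mapsto\sQ^\theta[f]$ are $C^i$, with derivatives given by signed measures.
\item \emph{Assumption 3.} The map $\theta\mapsto W^\theta$ is $C^2$. The envelopes $\bar W_i=\sup_\theta|\partial^i_\theta W^\theta|$ satisfy $\bar W_1\in\mathcal F_2$ and $\bar W_1^2,\bar W_2\in\mathcal F_1$.
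\item \emph{Assumption 4.} For all $\beta$, $\sP^{\beta,\beta}=\sQ^{\beta,\beta}$.
\end{itemize}
Assumption 2 gives \ref{ass}(a). Part (b) holds with $G=\bar W_1$, because $\sP^\theta[\bar W_1^2]$ and $\sQ^\theta[\bar W_1^2]$ are continuous on a compact square. Assumption 4 is part (c), where, as in the original proof, the log-weight between equal measures is identically zero. Appendix~\ref{app:null} shows that their theorem also holds if this log-weight vanishes only almost everywhere.

\subsubsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

We use two textbook facts about real random variables \citep[Sections 2 and 3]{billingsley}. If $U_j$ and $V_j$ are independent and each converges in distribution, then the pair converges to the product of the limit laws. If a sequence converges in distribution and has bounded second moments, then its means converge to the mean of the limit.

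\begin{proof}
\emph{Step 1: rescaling.} Let $\theta=(\beta,\beta')$ with $h=\beta'-\beta>0$, and put $u^\theta=W^\theta/h$. Since $W^{\beta,\beta}=0$, the mean value theorem and \ref{ass}(b) give
\[
|u^\theta|\le G,\qquad u^\theta\to\dot W^b\ \text{ pointwise as }\theta\to(b,b).
\]
Let $(X,Y)\sim\sP^\theta\otimes\sQ^\theta$ and $D^\theta=u^\theta(Y)-u^\theta(X)$, so that $\E[(D^\theta)^2]\le4C^2$. By \eqref{eq:rn}, the rejection rate at $\theta$ is
\begin{equation}\label{eq:r}
r(\theta)=\E\big[(1-e^{-hD^\theta})_+\big].
\end{equation}
For every real $z$ we have $0\le z_+-(1-e^{-z})_+\le z^2/2$. Therefore
\begin{equation}\label{eq:lin}
\E[D^\theta_+]-2C^2h\ \le\ \frac{r(\theta)}{h}\ \le\ \E[D^\theta_+]\ \le\ 2C.
\end{equation}

\emph{Step 2: the local limit.} Let $\theta_j\to(b,b)$, with step sizes $h_j>0$. For a bounded continuous function $\varphi$, the functions $e_k=\sup_{j\ge k}|\varphi(u^{\theta_j})-\varphi(\dot W^b)|$ are bounded and decrease to $0$. Applying \ref{ass}(a) to $\varphi(\dot W^b)$ and to $e_k$ gives
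\[
\limsup_{j\to\infty}\big|\sP^{\theta_j}[\varphi(u^{\theta_j})]-\sP^{b,b}[\varphi(\dot W^b)]\big|
\le\lim_{j\to\infty}\sP^{\theta_j}[e_k]=\sP^{b,b}[e_k]\xrightarrow[k\to\infty]{}0.
\]
(This is the classical convergence theorem for varying measures; see \citealp{serfozo}.) The same holds for $\sQ$, and $\sQ^{b,b}=\sP^{b,b}$. So $D^{\theta_j}$ converges in distribution to $U'-U$, where $U$ and $U'$ are independent and each has the law of $\dot W^b$ under $\sP^{b,b}$. The second moments are bounded, so \eqref{eq:lin} and the symmetry of $U'-U$ give
\begin{equation}\label{eq:local}
\lim_j\frac{r(\theta_j)}{h_j}=\lim_j\E[D^{\theta_j}_+]=\E[(U'-U)_+]=\tfrac12\E|U'-U|=\lambda(b).
\end{equation}

\emph{Step 3: summation.} Define $g_N(b)=r_n/(\beta_n-\beta_{n-1})$ for $b\in(\beta_{n-1},\beta_n]$. By \eqref{eq:lin}, $0\le g_N\le2C$. The interval containing $b$ shrinks to $b$, so \eqref{eq:local} gives $g_N(b)\to\lambda(b)$ for every $b\in(0,1]$. By bounded convergence,
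\[
\sum_{n=1}^N r_n=\int_0^1g_N(b)\,\dd b\longrightarrow\int_0^1\lambda(b)\,\dd b=\Lambda_K\le 2C.
\]
Finally, $\max_n r_n\le2C\delta_N\to0$, so the factors $1/(1-r_n)$ tend to $1$ uniformly in $n$. Hence $\sum_n r_n/(1-r_n)\to\Lambda_K$, and $\tau_N\to(2+2\Lambda_K)^{-1}$.
\end{proof}

\section{Further Details on the Original Assumptions}

The two remarks below are not used in the proofs of Theorems~\ref{thm:valid} and~\ref{thm:barrier}. Both suppose Assumptions 2--4 of \citet{zhang}. Both use the uniform boundedness principle: a pointwise bounded family of continuous linear functionals on a Banach space is bounded in norm.

\subsection{Rate of Convergence}\label{app:rate}

Put $V=1+\bar W_1$. The measurable functions with $\sup|f|/V<\infty$ form a Banach space contained in $\mathcal F_2$. For each such $f$, the maps $\theta\mapsto\sP^\theta[f]$ and $\theta\mapsto\sQ^\theta[f]$ are $C^1$ on the square, hence Lipschitz. Uniform boundedness gives a constant $L$ with
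\begin{equation}\label{eq:lip}
|\sP^\theta[f]-\sP^{\theta'}[f]|+|\sQ^\theta[f]-\sQ^{\theta'}[f]|\le L|\theta-\theta'|\qquad\text{whenever }|f|\le V.
\end{equation}
For $b\in[\beta,\beta']$ we have $|u^\theta-\dot W^b|\le2h\bar W_2$, and the expectations of $\bar W_2$ and $V$ are bounded in $\theta$. So \eqref{eq:lin} gives
\[
\frac{r(\theta)}{h}=\sP^\theta\otimes\sQ^\theta[\psi]+O(h),\qquad
\psi(x,y)=\big(\dot W^b(y)-\dot W^b(x)\big)_+\le V(x)V(y).
\]
Use \eqref{eq:lip} to replace $\theta$ by $(b,b)$ in one factor at a time. This yields $r(\theta)/h=\lambda(b)+O(h)$, uniformly in $\theta$ and $b\in[\beta,\beta']$. Integrating over $b$ gives the bounds in Appendix B.4 of \citet{zhang}:
\[
r(\beta,\beta')=\int_\beta^{\beta'}\lambda(b)\,\dd b+O(h^2),\qquad \sum_{n=1}^N r_n=\Lambda_K+O(\delta_N).
\]

\subsection{Other Versions of the Diagonal Weight}\label{app:null}

Suppose that the smooth version of $W$ in Assumption 3 satisfies $W^{\beta,\beta}=0$ only outside a $\sP^{\beta,\beta}$-null set $E_\beta$. Define $\tilde r$ by \eqref{eq:r}, with $W^{\beta,\beta'}-W^{\beta,\beta}$ in place of $W^{\beta,\beta'}$. Steps 1--3 use only \eqref{eq:r} and properties (a)--(c), so they give $\sum_n\tilde r_n\to\Lambda_K$ and $\max_n\tilde r_n\to0$. With $m^\theta=\sP^\theta+\sQ^\theta$, we also have
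\[
|r(\beta,\beta')-\tilde r(\beta,\beta')|\le m^{\beta,\beta'}(E_\beta).
\]

Let $\dot m^\beta=\partial_{\beta'}m^{\beta,\beta'}|_{\beta'=\beta}$. On the bounded measurable functions, the functionals
\[
f\mapsto h^{-2}\big(m^{\beta,\beta+h}[f]-m^{\beta,\beta}[f]-h\,\dot m^\beta[f]\big),\qquad 0\le\beta<\beta+h\le1,
\]
are continuous and pointwise bounded, by Assumption 2. Their norms are therefore at most some $L'$. For $0<\beta<1$, the non-negative function $s\mapsto m^{\beta,s}(E_\beta)$ vanishes at the interior point $s=\beta$, so its derivative vanishes there too. Taking $f=\mathbf 1_{E_\beta}$ gives $m^{\beta,\beta+h}(E_\beta)\le L'h^2$. Treating the first interval by continuity, we obtain
\[
\sum_{n=1}^N|r_n-\tilde r_n|\le m^{0,\beta_1}(E_0)+L'\delta_N\longrightarrow0.
\]
Thus $\sum_n r_n\to\Lambda_K$ and $\max_n r_n\to0$, and both limits in Theorem~\ref{thm:barrier} hold for this version as well.

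\end{document}
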